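\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\declaretheorem[name=Theorem]{theo}
\declaretheorem[name=Proposition]{prop}
\declaretheorem[name=Lemma]{lem}
\declaretheorem[name=Corollary]{cor}
\declaretheorem[name=Definition]{dfn}

\title{A Short Proof that Learned Biases Make\\ Random Neural Networks Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks remain universal approximators when most of their parameters are frozen at random values. Williams et al.\ (2025) showed that it is enough to learn the hidden biases. Their proof searches a wide random layer for a near copy of a trained network and switches off the other units. We give a proof with no such search. A single added unit can be either used or switched off. This yields an inequality for the expected error which, at infinite width, forces that error to vanish. The argument takes about ten lines and proves the feedforward theorem in full. We also shorten the proof of the companion theorem for recurrent networks, and note that both theorems hold for every nonzero continuous activation that vanishes on a left half-line.
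\end{abstract}

\section{Introduction}
\label{sec:intro}

The classical universal approximation theorems \citep{cybenko1989,hornik1989,leshno1993} let every weight and bias of a neural network depend on the target function. Much of this freedom has since proved unnecessary. For example, one may draw the hidden layer at random and fit only the readout \citep{huang2006,hart2020}. \citet{williams2025} froze the readout as well. Motivated by tonic inputs in the brain and by bias fine-tuning in language models, they studied \emph{bias learning}, in which all weights are random and only the hidden biases are chosen. Their main theorem says that a wide Feedforward Neural Network (FNN) of this kind approximates any continuous function with high probability. A second theorem treats Recurrent Neural Networks (RNNs).

Their proof works by matching. It fixes a trained network, converts the allowed error into a tolerance for each parameter, and cuts a large random layer into blocks. It then bounds the probability that some block agrees with the trained network in every parameter, selects that block with a mask, and implements the mask with biases.

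For the main theorem the matching can be dropped. We ask instead what one more unit can do for the expected error. At infinite width it can do nothing, and this already implies that the error is zero. The paper contains:
\begin{enumerate}
\item a proof of the FNN theorem from one inequality, Eq.~\ref{eq:key}, with no blocks, parameter tolerances, or matching probabilities;
\item a short proof of the RNN theorem, which keeps the original block argument and simplifies the rest.
\end{enumerate}
Neither proof uses any result of \citet{williams2025} or any other theorem about random networks. Two supplementary propositions, which these proofs do not need, widen the class of activations and extract a width bound from the same inequality.

\subsection{Related works}
\label{sec:related}

{\bf Matching and pruning.} The closest work is \citet{williams2025}, whose proof is the only earlier one that we know. We take from it the setting and the device of silencing a unit with a very negative bias. Matching appeared before in \citet[Theorem 2.4.5]{hart2020}, for random hidden layers with a trained readout, and in the work of \citet{malach2020} on the strong lottery ticket hypothesis. Theorem 3.2 of the latter compares unit pruning, followed by a rescaling of the output, with random feature models. \citet{ferre2026} give lower bounds on the width that unit pruning requires.

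{\bf Random features without matching.} \citet{liyang2022} prove universality of random features from the Hahn--Banach theorem and a uniform law of large numbers. Nearer in spirit to our proof, \citet{huang2006} add random units one at a time and show that the decreasing $L^2$ norm of the residual has limit zero. The idea of studying the limit of a decreasing error is thus not new. Both works, however, choose the output weights, which bias learning forbids, and the second relies on an inner product. Our step is to regard the limiting optimal error as a function of the \emph{target}, and to apply to it the averaging argument familiar from the maximum principle for harmonic functions.

\section{Theory results}
\label{sec:theory}

\subsection{Feedforward neural networks}
\label{sec:ff}

An FNN with one hidden layer of width $m$ computes
\begin{equation}
y_m(x)=\sum_{i=1}^m A_{:i}\,\phi(B_{i:}x+b_i),
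\label{eq:fnn}
\end{equation}
with weights $A\in\R^{l\times m}$, $B\in\R^{m\times d}$ and biases $b\in\R^m$. Here $A_{:i}$ is a column and $B_{i:}$ is a row. We write $\norm{\cdot}$ for the $1$-norm. For compact $U\subset\R^d$, the space $C(U,\R^l)$ carries the norm $\norm{f}_U=\sup_{x\in U}\norm{f(x)}$. Let $p_R$ be the uniform law on $[-R,R]$, where $R>0$. The hypothesis of \citet{williams2025} is the following.

\begin{dfn}
The activation $\phi:\R\to\R$ is \emph{$\gamma$-bias-learning} if it is continuous, it vanishes on some half-line $(-\infty,\tau)$, and the networks of Eq.~\ref{eq:fnn} with all weights and biases in $[-\gamma,\gamma]$ are dense in $C(U,\R^l)$ for all $d$, $l$ and compact $U\subset\R^d$.
\end{dfn}

We have no use for the bound on the biases, so we omit it.

\begin{dfn}
The activation $\phi$ is \emph{$R$-admissible} if the same conditions hold with weights in $[-R,R]$ and unrestricted biases.
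\label{def:admissible}
\end{dfn}

By definition, a $\gamma$-bias-learning activation is $R$-admissible for all $R\geq\gamma$. The theorems below therefore contain the original ones, which assume $R>\gamma$. A classical argument shows that the density condition in Definition~\ref{def:admissible} is in fact automatic for nonzero $\phi$.

\begin{restatable}{prop}{propadmissible}
A continuous function that vanishes on a left half-line, but not identically, is $R$-admissible for every $R>0$.
\label{prop:admissible}
\end{restatable}

We can now state the main theorem.

\begin{restatable}{theo}{mainff}
Let $\phi$ be $R$-admissible, let $U\subset\R^d$ be compact, and let $h\in C(U,\R^l)$, $\epsilon>0$ and $\delta\in(0,1)$. Draw the entries of $A$ and $B$ independently from $p_R$. For every sufficiently large $m$, with probability at least $1-\delta$ there is a $b\in\R^m$ such that $\norm{h-y_m}_U<\epsilon$.
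\label{thm:ff}
\end{restatable}

\begin{restatable}{cor}{corres}
If $d=l$, the same is true of the residual network $x\mapsto x+y_m(x)$.
\end{restatable}

As in the original proof, $b$ is chosen after the weights are drawn. This order is necessary. For a fixed $b$, the functions $y_m$ and $-y_m$ have the same law, so the success probability is at most $1/2$ whenever $\norm{h}_U\geq\epsilon$.

{\bf Proof Intuition:} Let $e(f)$ be the expected optimal error for the target $f$ in the limit of infinite width. Adding one random unit $g$ does not change this limit. Yet it lets us choose between two targets for the other units: $f$ if we silence $g$, and $f-g$ if we keep it. A free choice that gains nothing on average almost never gains anything, so $e(f)\leq e(f-g)$. By continuity this holds for every unit $g$. Subtracting the units of any network $y$ in turn gives $e(h)\leq e(h-y)\leq\norm{h-y}_U$, and so $e(h)=0$. The full proof, in Appendix~\ref{app:ff}, is scarcely longer.

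\subsection{Recurrent neural networks}
\label{sec:rnn}

Fix $\alpha\in\R$ and $\beta>0$. An RNN of width $m$ evolves by
\begin{equation}
r_{t+1}=-\alpha r_t+\beta\phi(Wr_t+Bx_t+b),\qquad \hat y_t=Cr_t,
\label{eq:rnn}
\end{equation}
where $W\in\R^{m\times m}$, $B\in\R^{m\times d}$, $C\in\R^{l\times m}$, and $\phi$ acts on each coordinate. The target is a driven system
\begin{equation}
z_{t+1}=F(z_t,x_t),\qquad y_t=Qz_t,
\label{eq:ds}
\end{equation}
where $U_z\subset\R^s$ and $U_x\subset\R^d$ are compact, $F:U_z\times U_x\to U_z$ is continuous, and $Q\in\R^{l\times s}$. The RNN starts from a state $r_0(z_0)$ and receives the same inputs as the target. Its \emph{trajectory error} up to time $T$ is the supremum of $\sum_{t=1}^T\norm{y_t-\hat y_t}$ over $z_0\in U_z$ and $x_0,\dots,x_{T-1}\in U_x$.

\begin{restatable}{theo}{mainrnn}
Let $\phi$ be $R$-admissible, and let $T\in\N$, $\epsilon>0$ and $\delta\in(0,1)$. Draw the entries of $W$, $B$ and $C$ independently from $p_R$. For every sufficiently large $m$, with probability at least $1-\delta$ there are a $b\in\R^m$ and a linear (hence continuous) map $r_0:\R^s\to\R^m$ for which the trajectory error up to time $T$ is less than $\epsilon$.
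\label{thm:rnn}
\end{restatable}

{\bf Proof Intuition:} Recurrent units interact, so here we add them a block at a time, as \citet{williams2025} do. An FNN that approximates $F$ gives one successful RNN, and duplicating its units brings all its weights into $[-R,R]$. Success is an open condition on the weights, so it has positive probability at that width. A wider network succeeds whenever one of its blocks does, because the other units can be silenced. The details are in Appendix~\ref{app:rnn}.

\section{Discussion}

The universality of bias-learning FNNs follows from three facts: a unit can be silenced, it depends continuously on its weights, and sums of units are dense. There is no need to locate a trained network inside the random one. Since the proof computes no probabilities, it applies unchanged to Gaussian weights and to learned masks (Remark~1).

We note three limitations. First, the one-unit argument needs the output to be a sum of separate contributions from the units. It does not cover RNNs, for which our probabilistic step is the original one. Second, the width bound of Proposition~\ref{prop:rate} is polynomial in the size of a reference network but exponential in $d+l$, and we do not claim that it is sharp. Third, like the original theorems, the results assert that good biases exist and do not say whether gradient descent finds them.

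\appendix

\section{Mathematical Proofs}

\subsection{Random Neural Network Formulation}
\label{app:setup}

The weights of one unit form a point $w=(a,v)$ of the cube $\Omega=[-R,R]^l\times[-R,R]^d$. With bias $c\in\R$, the unit computes $g_{w,c}(x)=a\,\phi(v\cdot x+c)$. For compact $U$, the three conditions of Definition~\ref{def:admissible} give:
\begin{itemize}
\item[(C)] For each $c$, the map $w\mapsto g_{w,c}$ is continuous from $\Omega$ to $C(U,\R^l)$, by uniform continuity on $\Omega\times U$.
\item[(S)] Every unit can be silenced: $g_{w,c}=0$ on $U$ when $c$ is sufficiently negative.
\item[(D)] Finite sums of units are dense in $C(U,\R^l)$.
\end{itemize}
Let $w_1,w_2,\dots$ be independent and uniform on $\Omega$. The expected optimal error for a target $f\in C(U,\R^l)$ is
\[
e_m(f)=\E\,\inf_{b\in\R^m}\Big\lVert f-\sum_{i=1}^m g_{w_i,b_i}\Big\rVert_U,\qquad e_0(f)=\norm{f}_U.
\]
An infimum of continuous functions is upper semicontinuous, hence measurable, and by (S) this one is at most $\norm{f}_U$. The triangle inequality gives $|e_m(f)-e_m(f')|\leq\norm{f-f'}_U$.

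\subsection{Proofs from Section \ref{sec:ff}}
\label{app:ff}

\begin{lem}
For every $h\in C(U,\R^l)$, we have $e_m(h)\to0$ as $m\to\infty$.
\label{lem:ff}
\end{lem}

\begin{proof}
Fix $f\in C(U,\R^l)$ and $c\in\R$, and condition on $w_{m+1}=w$. We may silence unit $m+1$ or give it the bias $c$, and the other $m$ units are independent of $w$. Hence
\begin{equation}
e_{m+1}(f)\;\leq\;\E_w\min\{e_m(f),\;e_m(f-g_{w,c})\}.
\label{eq:key}
\end{equation}
In particular, $e_m(f)$ decreases to a limit $e(f)\leq\norm{f}_U$, and $e$ is $1$-Lipschitz because each $e_m$ is. By bounded convergence,
\[
e(f)\;\leq\;\E_w\min\{e(f),\;e(f-g_{w,c})\}.
\]
The integrand never exceeds $e(f)$ and is continuous in $w$ by (C), so it equals $e(f)$ on all of $\Omega$. That is,
\[
e(f)\leq e(f-g_{w,c})\qquad\text{for all }f,\ w\text{ and }c.
\]
If $y$ is a finite sum of units, applying this once for each unit gives $e(h)\leq e(h-y)\leq\norm{h-y}_U$. By (D), $e(h)=0$.
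\end{proof}

\mainff*

\begin{proof}
By Markov's inequality, $\Prob(\inf_b\norm{h-y_m}_U\geq\epsilon)\leq e_m(h)/\epsilon$, which tends to $0$ by Lemma~\ref{lem:ff}.
\end{proof}

\corres*

\begin{proof}
Apply Theorem~\ref{thm:ff} to $x\mapsto h(x)-x$.
\end{proof}

\textbf{Remark 1:} The proof applies to independent units with any common law whose support contains $\Omega$, such as a nondegenerate Gaussian. It also gives the masking result of \citet[Lemma 1]{williams2025} for $\gamma$-bias-learning $\phi$ and $R>\gamma$. For this, include the bias among the random coordinates of $w$, and take the infimum over which units to keep.

\subsection{Proof from Section \ref{sec:rnn}}
\label{app:rnn}

Fix the target system, $T$ and $\epsilon$. Call a triple $(W,B,C)$ \emph{good} if some bias vector and some linear $r_0$ give a trajectory error less than $\epsilon$. The next lemma uses the standard passage from an FNN to an RNN \citep{schafer2006}, in the form found in Proposition~3 of \citet{williams2025}. It also uses the duplication of units from their Proposition~1, which they credit to Mathematics Stack Exchange.

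\begin{lem}
For some width $n$ there is a good triple with all entries in $[-R,R]$.
\label{lem:rnn}
\end{lem}

\begin{proof}
Let $K$ be the set of points within distance $1$ of $U_z$. Extend $F$ to a continuous map $K\times U_x\to\R^s$ by Tietze's theorem, and let $\omega$ be its modulus of continuity. For $\eta>0$, put $D_0=0$ and $D_{t+1}=\eta+\omega(D_t)$. Each $D_t$ tends to $0$ with $\eta$. Fix $\eta$ so that $D_1,\dots,D_T\leq1$ and $\norm{Q}\sum_{t=1}^TD_t<\epsilon$, where $\norm{Q}$ is the operator norm.

Apply (D) to $(F(z,x)+\alpha z)/\beta$ on $K\times U_x$. This gives a vector $b$ and matrices $A$, $V$, $B$ with entries in $[-R,R]$ such that
\[
\hat F(z,x)=-\alpha z+\beta A\phi(Vz+Bx+b)
\]
is within $\eta$ of $F$ on $K\times U_x$. Let $\hat z_0=z_0$ and $\hat z_{t+1}=\hat F(\hat z_t,x_t)$. Whenever $\hat z_t\in K$,
\[
\norm{\hat z_{t+1}-z_{t+1}}\leq\eta+\omega(\norm{\hat z_t-z_t}).
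\]
By induction, $\norm{\hat z_t-z_t}\leq D_t$ and $\hat z_t\in K$ for all $t\leq T$.

We make two changes that leave $\hat F$ as it is and keep the entries of $B$ in $[-R,R]$. First, append $s$ silent units, with zero incoming weights and biases below $\tau$, whose columns in $A$ are the standard basis of $\R^s$. Now $A$ is surjective. Second, replace each unit by $N$ copies, each carrying its column of $A$ divided by $N$. Then $A$ is still surjective, and each entry of $VA$ or $QA$ is a former entry divided by $N$. Take $N$ so large that these entries lie in $[-R,R]$.

Set $W=VA$ and $C=QA$, and let $r_0$ be a linear right inverse of $A$. Multiplying Eq.~\ref{eq:rnn} by $A$ gives $Ar_{t+1}=\hat F(Ar_t,x_t)$. Thus $Ar_t=\hat z_t$ and $\hat y_t=Q\hat z_t$, so the trajectory error is at most $\norm{Q}\sum_{t=1}^TD_t<\epsilon$.
\end{proof}

\mainrnn*

\begin{proof}
Let $q_m$ be the probability that a random triple of width $m$ is not good. For fixed $b$ and $r_0$, the trajectory error is the maximum over a compact set of a jointly continuous function, so it is continuous in the weights. The good triples therefore form an open set. By Lemma~\ref{lem:rnn} this set meets the sampling cube at some width $n$, so $q_n<1$.

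A triple is good if its restriction to some subset $I$ of the units is good. Indeed, keep the biases and initial values that work for $I$, and start the other units at $0$. The states $r^I_t$ of the isolated subnetwork are bounded over all $t\leq T$, initial conditions and inputs. So for each $i\notin I$ we can choose $b_i$ such that $W_{iI}r^I_t+B_{i:}x+b_i<\tau$ for all these states and all $x\in U_x$. By induction on $t$, these units stay at $0$ and the units of $I$ evolve as in isolation.

Restrictions to disjoint sets of $n$ units are independent, so $q_m\leq q_n^{\lfloor m/n\rfloor}\to0$.
\end{proof}

\textbf{Connections with Williams et al.\ 2025:} For FNNs, our Lemma~\ref{lem:ff} replaces their masked-network formulation, their block estimate (Lemma~3) and their perturbation estimate (Lemma~1). The proofs above also settle two points of detail. The original argument infers Lipschitz constants from continuity on compact sets, which is not valid for a general continuous $\phi$ or $F$. We need no such constants. It also applies the block estimate, which assumes parameters bounded by $\gamma$, to an RNN whose recurrent and readout matrices are products that may exceed this bound. The duplication step in Lemma~\ref{lem:rnn} supplies the required bound.

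\subsection{Supplementary Results}
\label{app:supp}

Nothing in this subsection is used above. The first proof is the smoothing argument of \citet{leshno1993}; see also \citet{hornik1993} and \citet{pinkus1999} on restricted weights.

\propadmissible*

\begin{proof}
Call the function $\phi$. Let $S\subset C(U,\R)$ be the closed linear span of the functions $x\mapsto\phi(v\cdot x+c)$ with $v\in[-R,R]^d$ and $c\in\R$. Choose a smooth, compactly supported $\kappa$ such that $\psi=\phi*\kappa$ is not identically zero. For the same $v$ and $c$, the function $\psi(v\cdot x+c)$ lies in $S$, as a uniform limit of Riemann sums. For $v$ in the open cube, so do its successive partial derivatives in $v$, as uniform limits of difference quotients. Taking $v=0$ gives $\psi^{(|k|)}(c)\,x^k\in S$ for every multi-index $k$ and every $c$.

Since $\psi$ is nonzero and vanishes on a half-line, it is not a polynomial, so none of its derivatives vanishes identically. Hence $S$ contains all monomials, and $S=C(U,\R)$ by the Stone--Weierstrass theorem. Finally, approximate each output coordinate separately, and replace a unit with output weights $a$ by $N$ copies with output weights $a/N\in[-R,R]^l$.
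\end{proof}

Summing Eq.~\ref{eq:key}, instead of passing to the limit, gives a width bound.

\begin{prop}
Let $y=g_1+\dots+g_n$, where $g_j$ is a unit with bias $c_j$, and put $f_j=h-g_1-\dots-g_j$, with $f_0=h$. Suppose that $\Prob_w(\norm{g_{w,c_j}-g_j}_U\leq\eta)\geq p>0$ for each $j$. Then, for all $m\geq1$,
\[
e_m(h)\leq\norm{h-y}_U+n\eta+\frac{1}{pm}\sum_{j=0}^{n-1}\norm{f_j}_U.
\]
\label{prop:rate}
\end{prop}

\begin{proof}
Eq.~\ref{eq:key} says that $e_k(f)-e_{k+1}(f)\geq\E_w\max\{0,\,e_k(f)-e_k(f-g_{w,c})\}$. Since $e_k$ is $1$-Lipschitz, taking $f=f_{j-1}$ and $c=c_j$ gives
\[
e_k(f_{j-1})-e_{k+1}(f_{j-1})\geq p\,\big(e_k(f_{j-1})-e_k(f_j)-\eta\big).
\]
Sum over $1\leq j\leq n$ and $0\leq k<m$. The left side telescopes in $k$ and is at most $\sum_{j=0}^{n-1}\norm{f_j}_U$. The right side telescopes in $j$ and is at least $pm\,(e_m(h)-\norm{h-y}_U-n\eta)$, because $e_k(h)\geq e_m(h)$ and $e_k(f_n)\leq\norm{h-y}_U$.
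\end{proof}

\textbf{Remark 2:} For the ReLU with $|c_j|\leq\gamma$, the units are uniformly bounded and uniformly Lipschitz in $w$. For $0<\epsilon\leq1$ we may then take $\eta=\epsilon/(2n)$ and $p$ of order $\eta^{d+l}$. Thus $e_m(h)\leq\norm{h-y}_U+\epsilon$ at a width $m=O\big(n\,(n/\epsilon)^{d+l+1}\big)$, with a constant depending on $d$, $l$, $R$, $\gamma$, $U$ and $\norm{h}_U$. The block estimate of \citet{williams2025} is at least exponential in $n$, since it matches all $n$ units at once. Polynomial bounds obtained by treating units separately are familiar from the pruning literature \citep{malach2020}.

\end{document}
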